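# Near-optimal Regret for Linear Mixture MDPs with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with function approximation is well understood when an adversary controls the rewards, but not when it also controls the dynamics. We study linear mixture Markov decision processes in which an adaptive adversary chooses both the rewards and the $d$-dimensional transition parameter in each of $K$ episodes. The parameter may change without limit and is never revealed. We propose an algorithm, POLAR, whose regret against the best history-dependent policy does not depend on the number of states, and we prove matching lower bounds. Let $A$ be the number of actions. If one parameter governs all $H$ stages of an episode, the minimax regret for fixed $d$ and large $K$ is $\tilde\Theta(H^{(d+5)/4}\sqrt{K\log A})$, which is polynomial in the horizon. If every stage has its own parameter, it is $\tilde\Theta(\sqrt{d^{H-1}K\log A})$. The upper bounds rest on two tools: (1) a Lewis-weight regularizer whose regret scales with the square root of the approximate rank of the set of environments; and (2) a proof that $H$-step trajectory laws are close to polynomials of degree $O(\sqrt{H\log K})$ in the transition kernel.

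## 1 INTRODUCTION

In reinforcement learning (RL), an agent improves its policy by acting in an environment, usually modelled as a Markov decision process (MDP). To account for environments that change, Even-Dar et al. (2009) let an adversary choose the rewards. In most of the work that followed, the transitions stay fixed. This is a real restriction, since an opponent in a game changes what happens next as well as what it pays. Adversarial transitions are known to be expensive. With state space $\mathcal S$, $A$ actions, horizon $H$ and $K$ episodes, the tabular minimax regret under bandit feedback is $\tilde\Theta(\sqrt{(|\mathcal S|A)^HK})$ (Wang et al., 2026).

Large state spaces call for function approximation. In a linear mixture MDP, the transition kernel is a linear combination of $d$ known features. When the coefficients are fixed and only the rewards are adversarial, Cai et al. (2020) obtained regret independent of $|\mathcal S|$, and He et al. (2022) found the optimal rate $\tilde\Theta(dH^{3/2}\sqrt K)$ for large $d$ and $K$. These analyses estimate the coefficients by regression, and they need the comparator to have the same state distribution in every episode. Both steps fail once the adversary can move the coefficients.

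In this paper we let the adversary move them freely, and we determine the minimax regret. Our algorithm is called **P**olicy **O**ptimization with **L**ewis-weight **A**daptive **R**egularization (POLAR). The results are as follows.

- For any known set of environments of approximate rank $D$, Markov or not, POLAR has regret $\tilde O(\sqrt{DH^3K\log A})$ with high probability.
- For time-homogeneous linear mixture MDPs of fixed dimension $d$, the minimax regret is $\tilde\Theta(H^{(d+5)/4}\sqrt{K\log A})$, whenever this is below $HK$. For growing $d\le H/4$ and large $K$, the regret is exponential in $d$, and we identify the base up to an absolute constant: it is $(H\min\{H,\log K\}/d^2)^{1/4}$.
- For the time-inhomogeneous model of He et al. (2022), the minimax regret is $\tilde\Theta(\sqrt{d^{H-1}K\log A})$, whenever this is below $K$.

So the exponential dependence on the horizon comes from letting the adversary choose a new parameter at every stage. As far as we know, no earlier bound for this setting is both sublinear in $K$ and independent of $|\mathcal S|$. Our results are statistical: POLAR does not run in polynomial time.

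**Notation.** Products, quotients, absolute values and inequalities of vectors are entrywise. We write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $K$ and of the inverse failure probability. In statements about fixed $d$, the hidden constants and powers may depend on $d$.

## 2 RELATED WORK

**RL with adversarial rewards.** With fixed transitions, the tabular problem was studied by Zimin and Neu (2013) and Jin et al. (2020), and its optimal leading term is now known (Li and Tsuchiya, 2026). For linear mixture MDPs, Cai et al. (2020) and He et al. (2022) treat full information, and Li et al. (2024) treat bandit feedback. Liu et al. (2026) give an efficient rate-optimal algorithm for linear MDPs with bandit feedback.

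**RL with adversarial transitions.** Abbasi-Yadkori et al. (2013) introduced the problem with revealed transitions and showed that it is computationally hard. With hidden transitions, Tian et al. (2021) and Liu et al. (2022) proved lower bounds exponential in $H$. The latter also give tabular $\sqrt K$ bounds when the opponent's policy is revealed and either the comparator class or the opponent's class is small. Corruption-robust bounds (Jin et al., 2023) grow with the total change of the kernel, which here can be linear in $K$.

The closest works are Wang et al. (2026), cited above, and Schlisselberg et al. (2026), whose bounds are exponential in the number of adversarial stages. Both are tabular. The general bound of Foster et al. (2022) pays for the logarithm of the number of policies, which here is of order $(|\mathcal S|A)^{H-1}$.

**Related techniques.** Wang et al. (2026) also regularize a trajectory representation of the policy by entropy. Our weights are a monotone variant of $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015), from which Lee and Sidford (2019) built a barrier for linear programming. Log-determinant regularizers for bandits appear in Zimmert and Lattimore (2022). Cancelling estimation noise with a negative regret term follows Lee et al. (2020).

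Our approximation lemma is a quantitative relative of Siciak's (1962) theorem, proved by the standard $\bar\partial$ method. In one variable, the degree $\sqrt{H\log K}$ is familiar from Newman and Rivlin (1976) and from binomial mixtures (Vinayak et al., 2019). Polyanskiy et al. (2017) used complex analysis for related lower bounds in population recovery.

## 3 PRELIMINARIES

**Episodic MDPs with adversarial transitions.** The state space $\mathcal S$ is finite but arbitrarily large, the action set $\mathcal A$ has size $A$, and the initial state $s_1$ is fixed. We assume $A,H,K\ge2$. A policy maps the history within an episode to a distribution over actions.

In episode $k$ the learner selects a policy $\pi^k$. The adversary knows $\pi^k$ and the past, and it selects rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ and kernels $P_h^k$. The learner observes its trajectory $\tau_k$ and then the reward functions. It never observes the kernels. If $V_k^\pi$ is the expected total reward of $\pi$ in episode $k$, then
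$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\big(V_k^\pi-V_k^{\pi^k}\big).$$

Let $\mathcal T$ be the set of trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$, and define
$$x^\pi(\tau)=\prod_{h=1}^H\pi(a_h|s_1,a_1,\dots,s_h),\qquad M_k(\tau)=\prod_{h=1}^{H-1}P_h^k(s_{h+1}|s_h,a_h),\qquad R_k(\tau)=\frac1H\sum_{h=1}^Hr_h^k(s_h,a_h).$$
Then $x^\pi M_k$ is the law of the trajectory, and $V_k^\pi=H\langle x^\pi,M_kR_k\rangle$. The set $\mathcal X$ of all vectors $x^\pi$ is a polytope in $[0,1]^{\mathcal T}$ (von Stengel, 1996). It contains the uniform policy $\bar x=A^{-H}\mathbf 1$. For $v\in\mathbb C^{\mathcal T}$, put
$$\|v\|_{\mathcal X}=\max_{x\in\mathcal X}\langle x,|v|\rangle.$$
An *environment* is a vector $M\ge0$ with $\langle x,M\rangle=1$ for all $x\in\mathcal X$. This includes non-Markov and partially observed dynamics.

**Linear mixture MDPs.** We use the model of Ayoub et al. (2020), with a parameter that changes between episodes. No norm bounds are needed.

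**Definition 3.1.** Let $\phi(s'|s,a)\in\mathbb R^d$ be a known feature mapping. Call $\theta\in\mathbb R^d$ *admissible* if $\langle\phi(\cdot|s,a),\theta\rangle$ is a probability distribution for every $(s,a)$. In the *inhomogeneous* model, $P_h^k=\langle\phi,\theta_h^k\rangle$ for arbitrary admissible parameters $\theta_h^k$. In the *homogeneous* model, $\theta_h^k=\theta^k$ does not depend on $h$.

**Definition 3.2.** A subspace $W\subseteq\mathbb R^{\mathcal T}$ *approximates* a set $\mathcal M$ of environments if $\mathbf 1\in W$ and every $M\in\mathcal M$ has some $v\in W$ with $\|M-v\|_{\mathcal X}\le1/K$.

## 4 THE PROPOSED ALGORITHM

POLAR takes an approximating subspace $W$ of dimension $D$ and a failure probability $\delta\in(0,1)$. Let $\Phi$ be a matrix whose columns form a basis of $W$, with rows $\Phi_\tau\in\mathbb R^D$. Set
$$\Lambda=\log(4K^3A^H/\delta),\qquad \eta=\sqrt{D\Lambda\log(2K)/K},\qquad \mathcal X'=(1-1/K)\mathcal X+\bar x/K.$$
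For $x\in\mathcal X'$ and weights $w\in(0,\infty)^{\mathcal T}$, define
$$\Sigma(x,w)=\sum_\tau\frac{x(\tau)}{w(\tau)}\Phi_\tau\Phi_\tau^\top,\qquad F(x,w)=\sum_\tau w(\tau)x(\tau)\big(\log x(\tau)-3\Lambda\big)-4\Lambda\log\det\Sigma(x,w).$$

> **Algorithm 1: POLAR**
>
> Set $w_0=0$ and $G_0=0$. For $k=1,\dots,K$:
>
> 1. Let $(x_k,w_k)$ be a saddle point of $F_k(x,w)=F(x,w)-\eta\langle x,G_{k-1}\rangle$, minimized over $x\in\mathcal X'$ and maximized over positive $w\ge w_{k-1}$.
> 2. Play the policy $x_k$. Observe $\tau_k$ and $R_k$.
> 3. Set $\hat g_k=\hat g_k^{\tau_k}$ as in (1) below.
> 4. Set $g_k=\hat g_k+\eta\hat g_k^2/w_k$ and $G_k=G_{k-1}+g_k$.

**Policy improvement phase (Lines 1 and 2).** With fixed transitions, the natural entropy weight of a trajectory is $M(\tau)$. Here no single environment is available, so the weights are computed together with the policy. The maximization over $w$ gives each trajectory a weight at least as large as the estimates it can receive. The determinant limits the total cost of these weights to $O(D\Lambda\log K)$.

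**Policy evaluation phase (Lines 3 and 4).** The transition parameter cannot be learned, so we estimate the vector $M_kR_k$ from a single trajectory. For each possible observation $\sigma\in\mathcal T$, let
$$b_k^\sigma(\tau)=R_k(\tau)\frac{\Phi_\tau^\top\Sigma(x_k,w_k)^{-1}\Phi_\sigma}{w_k(\sigma)},\qquad \hat g_k^\sigma=b_k^\sigma+\frac{R_k(\sigma)-\langle x_k,b_k^\sigma\rangle}{\langle x_k,w_k\rangle}\,w_k.\tag{1}$$
The first term is a weighted least-squares estimate. The second makes the estimated value of the played policy equal to its observed return.

**Lemma 4.1.** The saddle points exist, and the following hold for all $k$ and $\sigma$.

- (a) $|\hat g_k^\sigma|\le3w_k$, $\ \langle x_k,(\hat g_k^\sigma)^2/w_k\rangle\le2$, and $\langle x_k,\hat g_k^\sigma\rangle=R_k(\sigma)$.
- (b) $\sum_\sigma x_k(\sigma)v(\sigma)\hat g_k^\sigma=vR_k$ for every $v\in W$.
- (c) $\|w_K\|_1\le2DK^2A^H$.

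The bounds in (a) hold for every observation, so they do not depend on which environment produced it.

### 4.1 Computational complexity

Line 1 is a convex-concave problem in $2|\mathcal T|$ variables, and we assume that it is solved exactly. Its size is exponential in $H$. An efficient algorithm is not expected in the generality of Theorem 5.1, because sublinear regret is computationally hard even when the adversary chooses among a few known MDPs (Liu et al., 2022).

## 5 MAIN RESULTS

We begin with a bound for arbitrary sets of environments.

**Theorem 5.1.** Suppose that the adversary chooses each $M_k$ from a set approximated by a known $D$-dimensional subspace, and each $R_k$ from $[0,1]^{\mathcal T}$. With probability at least $1-\delta$, POLAR satisfies
$$\mathrm{Regret}(K)\le18H\sqrt{DK\Lambda\log(2K)}.$$

**Remark.** Suppose that an opponent in a known Markov game switches secretly among $m$ known history-dependent strategies. Then $D\le m+1$, and the regret is $\tilde O(\sqrt{mH^3K\log A})$ for any number of states.

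For linear mixture MDPs, define
$$n=\min\big\{H-1,\ \lceil16\sqrt{H\log K}\,\rceil\big\}.\tag{2}$$

**Theorem 5.2.** Let $D_*=d^{H-1}$ in the inhomogeneous model and $D_*=\binom{n+d-1}{d-1}$ in the homogeneous model. For every feature mapping there is a choice of $W$ such that, with probability at least $1-\delta$, POLAR satisfies
$$\mathrm{Regret}(K)\le26H\sqrt{D_*K\Lambda\log(2K)}.$$

**Remark.** For fixed $d$, the homogeneous bound is $\tilde O(H^{(d+5)/4}\sqrt{K\log A})$. For comparison, if the reward were fixed and known, one could run a linear bandit algorithm (Bubeck et al., 2012) on the monomials of $\theta$. This gives $\tilde O(H^d\sqrt K)$, with about four times the exponent. When the rewards change, the dimension of that reduction also grows with $|\mathcal S|$.

The reward functions need not be revealed if they have linear structure.

**Corollary 5.3.** Suppose that every $R_k$ lies in a known subspace of dimension $d_r\ge1$, and that the learner observes only $\tau_k$ and the number $R_k(\tau_k)$. Then the bounds of Theorems 5.1 and 5.2 are attainable up to a factor $O(\sqrt{d_r})$.

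**Remark.** In a tabular MDP one can take $d\le|\mathcal S|^2A$ and $d_r\le|\mathcal S|AH$. So, for fixed $|\mathcal S|$ and $A$, homogeneous adversarial transitions with bandit feedback admit $\mathrm{poly}(H)\sqrt K$ regret up to logarithms. The bound of Wang et al. (2026) is exponential in $H$.

We now turn to lower bounds.

**Theorem 5.4.** Let $d\ge2$ and $L=\min\{H,\log K\}$. In each case below there is a feature mapping of dimension $d$ such that every algorithm has at least the stated expected regret against some oblivious adversary.

- (i) Inhomogeneous model: $\ c\min\{K,\sqrt{d^{H-1}K\log A}\}$.
- (ii) Homogeneous model with $H\ge4d$: $\ c^dH\min\{K,(H/d)^{(d-1)/4}\sqrt{HK\log A}\}$.
- (iii) Homogeneous model with $H\ge4d$ and $K\ge H^{20d}$: $\ c^dH(HL/d^2)^{(d-1)/4}\sqrt{K/L}$.
- (iv) The setting of (iii), with a fixed known reward function: $\ c^dH(H/d)^{(d-2)/4}\sqrt K$.

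**Remark.** Take $\delta=1/K$ in Theorem 5.2.

- If $K\ge d^{H-1}\log A$, then $H=O(\log K)$, and (i) matches the upper bound within a factor $O(\log^2K)$.
- For fixed $d$, part (ii) matches it in $H$, $K$ and $A$, up to powers of $\log K$.
- In the range of (iii), we have $D_*\le(CHL/d^2)^{(d-1)/2}$, so the two bounds differ by at most $C^d\sqrt{L\Lambda\log K}$. Hence a power of $\log K$ that grows like $d/4$ is necessary when $\log K\le H$.
- Part (iv) shows that the transitions alone force an exponent of about $d/4$.

## 6 PROOF OVERVIEW

This section states the lemmas behind the upper bounds. All proofs are in the appendix. We may assume $\eta\le1/6$, since otherwise Theorem 5.1 is trivial. In particular, $D\le K$.

Let $x^*$ be the best policy in hindsight, and put
$$u=(1-2/K)x^*+\bar x/K+x_1/K\in\mathcal X'.$$
The main part of the regret splits as
$$\sum_k\big(\langle u,M_kR_k\rangle-R_k(\tau_k)\big)=\underbrace{\langle u,G_K\rangle-\sum_kR_k(\tau_k)}_{I_1}+\underbrace{\sum_k\langle u,M_kR_k-g_k\rangle}_{I_2}.$$

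**Step 1: The optimization term.**

**Lemma 6.1.** $I_1\le15\eta K-2\Lambda\langle u,w_K\rangle/\eta$.

**Step 2: The estimation term.**

**Lemma 6.2.** With probability at least $1-\delta/2$, we have $I_2\le2\Lambda\langle u,w_K\rangle/\eta+1/\eta+1$.

The quantity $\langle u,w_K\rangle$ can be large, but it cancels when the two bounds are added.

**Step 3: The approximate rank.** In the homogeneous model, $M_k$ is a polynomial of degree $H-1$ in the kernel. To lower the degree, we extend it to complex kernels. For a complex array $Z(s'|s,a)$, put
$$\|Z\|_*=\max_{s,a}\sum_{s'}|Z(s'|s,a)|,\qquad M_Z(\tau)=\prod_{h=1}^{H-1}Z(s_{h+1}|s_h,a_h).$$
If every row of $Z$ sums to one, define $\Psi(Z)=\operatorname{arccosh}\|Z\|_*$. This function vanishes on true transition kernels. Summing over a trajectory from the last stage backwards gives
$$\|M_Z\|_{\mathcal X}\le\|Z\|_*^{H-1}\le\exp\big(H\Psi(Z)^2/2\big).\tag{3}$$
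A degree-$n$ approximation gains a factor of roughly $e^{-n\Psi}$. The exponent in (3) is quadratic in $\Psi$, and so the degree needed is only $O(\sqrt{H\log K})$.

**Lemma 6.3.** Let $E$ be the complex affine hull of a set of transition kernels, and let $p=\dim E$. Let $n$ be as in (2), and suppose that $\binom{n+p}{p}\le K$. There is a polynomial map $Q:E\to\mathbb C^{\mathcal T}$ of degree at most $n$ such that
$$\|M_Z-Q(Z)\|_{\mathcal X}\le K^{-2}\quad\text{for all }Z\in E\text{ with }\Psi(Z)\le\sqrt{(\log K)/H}.$$

The same lemma drives Theorem 5.4(iii). It lets the adversary imitate a complex kernel by a small signed perturbation of a distribution over real kernels.

## 7 CONCLUSION AND FUTURE WORK

We determined the minimax regret of linear mixture MDPs with adversarial transitions, up to logarithmic factors for each fixed dimension. The regret does not depend on the number of states. It is polynomial in the horizon when one parameter governs the whole episode, and exponential when every stage has its own. Two questions remain open. The first is whether the homogeneous rate can be attained in polynomial time for fixed $d$. The second is what can be achieved when $d$ is large but the adversary moves in an unknown subspace of small dimension.

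## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 5.1

The claimed bound equals $18\eta HK$, so we may assume $\eta\le1/6$. Replacing $x^*$ by $u$ lowers $\sum_k\langle\cdot,M_kR_k\rangle$ by at most $2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_k\big(R_k(\tau_k)-\langle x_k,M_kR_k\rangle\big)\le\sqrt{K\Lambda/2}.$$
Adding Lemmas 6.1 and 6.2 gives
$$\mathrm{Regret}(K)/H\le15\eta K+1/\eta+3+\sqrt{K\Lambda/2}.$$
Each of the last three terms is at most $\eta K$, because $\eta^2K\ge\Lambda\ge1$ and $1/\eta\ge6$. ∎

### A.2 Proof of Theorem 5.2 and Corollary 5.3

The theorem is trivial if $D_*>K$, so assume $D_*\le K$.

In the inhomogeneous model,
$$M_k(\tau)=\Big\langle\bigotimes_{h<H}\phi(s_{h+1}|s_h,a_h),\ \bigotimes_{h<H}\theta_h^k\Big\rangle.$$
Hence all environments lie in a space of dimension at most $d^{H-1}$.

In the homogeneous model, the affine hull of the admissible kernels lies in a space of dimension at most $d$ and misses the origin. It therefore has dimension $p\le d-1$. By Lemma 6.3, every admissible kernel $P$ satisfies $\|M_P-\operatorname{Re}Q(P)\|_{\mathcal X}\le1/K$. In real affine coordinates, $\operatorname{Re}Q$ is a polynomial with at most $\binom{n+p}{p}\le D_*$ vector coefficients. Take their span.

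In both cases, adding $\mathbf 1$ gives an approximating subspace of dimension at most $2D_*$. Theorem 5.1 now applies.

For the corollary, the learner draws $y\sim\mathrm{Bernoulli}(R_k(\tau_k))$ and treats $(\tau_k,y)$ as its trajectory. Put $x(\tau,y)=x(\tau)$, and use the known return $R'(\tau,y)=y$. The environment becomes
$$M_k'(\tau,y)=M_k(\tau)\big(1-y+(2y-1)R_k(\tau)\big),$$
and all values are unchanged. Replacing $M_k$ by its approximant in $W$ leaves an error of at most $1/K$. The resulting vectors, together with $\mathbf 1$, lie in a known space of dimension at most $D(d_r+1)+1$.

The proof of Theorem 5.1 uses only three facts about the setting: $\mathcal X$ is a compact convex subset of the unit cube, it contains $A^{-H}\mathbf 1$, and $x_kM_k$ is the law of the observation. All three still hold. ∎

### A.3 Proof of Theorem 5.4

We use random oblivious adversaries. Averaging then yields a fixed sequence with the same lower bound.

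**Lemma A.1.** Suppose that the first steps of an MDP ignore the actions and produce one of $N$ labels. Suppose that each label has probability at least $\rho_0$ under some admissible choice of parameters. The learner then selects one of $J\ge2$ options, and in $H_0$ stages the state-action pair determines both the label and the option. Then the adversary can force expected regret at least
$$c\rho_0H_0\min\{K,\sqrt{NK\log J}\}.$$

*Proof.* Form $\min\{N,K\}$ phases of $K'=\lfloor K/\min\{N,K\}\rfloor$ episodes, each with its own label. Leftover episodes pay nothing. In a phase, use the parameters of its label, and draw an independent fair bit for every option and episode. If the realized label is that of the phase, pay the bit of the selected option in each of the $H_0$ stages. Otherwise pay nothing.

The learner's bit has mean $1/2$. A single policy can select, for every label, the option that was best in its phase. The expected maximum of $J$ independent $\mathrm{Binomial}(K',1/2)$ variables is at least $K'/2+c\min\{K',\sqrt{K'\log J}\}$ (see Orabona and Pál, 2015). Summing over the phases proves the claim. ∎

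**Part (i).** Let the states form a $d$-ary tree of depth $H-1$, and let feature $j$ be the kernel that moves to child $j$. Leaves are absorbing. The adversary can reach any leaf with probability one. Apply Lemma A.1 with $N=d^{H-1}$, $J=A$ and $H_0=1$.

**The homogeneous construction.** Put $p=d-1$ and $\theta=(1,y)$, with $y\in[-1,1]^p$. A *coin of type $i$* is a transition that ignores the action and has two outcomes $\pm1$, with probabilities $(1\pm y_i)/2$. Coins and deterministic moves are both linear in $\theta$. The state records all coin outcomes and selections so far. Every MDP below reaches an absorbing state within $3H/4$ transitions, and rewards are paid in the last $H_0=\lceil H/4\rceil$ stages.

Let $m=\lfloor H/(4p)\rfloor\ge H/(8p)$, and let
$$\mathcal G=\{-1/2+4j/\sqrt m:\ j=0,\dots,\lfloor\sqrt m/4\rfloor\}\subset[-1/2,1/2].$$
An episode starts with $m$ coins of each type. Its label is the vector of empirical means, rounded to the nearest point of $\mathcal G^p$. By Chebyshev's inequality, the choice $y=\vartheta\in\mathcal G^p$ produces the label $\vartheta$ with probability at least $(3/4)^p$. The number of labels satisfies
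$$\big(H/(128p)\big)^{p/2}\le N\le m^{p/2}.$$

**Part (ii).** Let the next $\lfloor H/2\rfloor$ actions form the option. Apply Lemma A.1 with $J=A^{\lfloor H/2\rfloor}$.

**Part (iii).** We hide a bandit problem behind every label.

*The arms.* Let $q=\lfloor10^{-3}\sqrt{L/p}\rfloor$, so that $q^2\le m$. If $q=0$, the claim follows from (ii). Otherwise, the vectors in $\{0,\dots,q-1\}^p$ have at most $pq^2$ distinct Euclidean norms. So there is a set $\mathcal J$ of such vectors, all of equal norm, whose size $J$ is a power of two and satisfies
$$J\ge q^p/(2pq^2)\ge c^p(L/p)^{p/2}/L.$$
It suffices to prove the lower bound $c^dH\sqrt{NJK}$. If $J<16\cdot4^p$, this again follows from (ii). So assume $J\ge16\cdot4^p$.

Let $b=\lfloor m/q\rfloor$. After the label, the learner selects an arm $\alpha\in\mathcal J$ through $\log_2J\le pm$ binary choices. The MDP then tosses $b\alpha_i$ more coins of each type $i$. Write $\alpha(\tau)$ for the arm selected in $\tau$.

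*Complex parameters.* Fix a label $\vartheta$ and an arm $\alpha$. Put $\lambda_i=e^{\alpha_i/b}$, so that $1\le\lambda_i\le e^{2q^2/m}\le2$. Since $\lambda_i\ge1\ge\lambda_i|\vartheta_i|$, the triangle inequalities allow us to choose $z_i\in\mathbb C$ with
$$|1+z_i|=\lambda_i(1+\vartheta_i),\qquad |1-z_i|=\lambda_i(1-\vartheta_i).$$
Write $M_z$ and $\Psi(z)$ for the quantities attached to the complex kernel with parameter $(1,z)$. Each coin of type $i$ multiplies $|M_z|/M_\vartheta$ by $\lambda_i$. Let
$$\Gamma=\exp\Big(\frac mb\sum_i\alpha_i+\|\alpha\|_2^2\Big)\ge1.$$
All arms have the same norm, and therefore
$$|M_z(\tau)|/\Gamma=M_\vartheta(\tau)\exp\big(-\|\alpha-\alpha(\tau)\|_2^2/2\big).\tag{4}$$
Define $\gamma_\alpha(x)=\langle x,|M_z|\rangle/\Gamma\in[0,1]$. Since $\sum_{j\in\mathbb Z}e^{-j^2/2}\le3$, we have
$$\sum_{\alpha\in\mathcal J}\gamma_\alpha(x)\le3^p\quad\text{for every }x\in\mathcal X.\tag{5}$$

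Let $\mathcal T_\vartheta$ be the set of trajectories with label $\vartheta$, let $x^\alpha$ be a policy that always selects $\alpha$, and put $\rho=(3/4)^p/2$. By (4), either the real part or the imaginary part of $M_z/\Gamma$, which we call $v_\alpha$, satisfies
$$\sum_{\tau\in\mathcal T_\vartheta}x^\alpha(\tau)|v_\alpha(\tau)|\ge\rho.\tag{6}$$

*Imitating them with real parameters.* For a measure $\nu$ on $[-1,1]^p$, write $M_\nu=\int M_y\,d\nu(y)$. The inequality $e^s\le\cosh(2\sqrt s)$, valid on $[0,1/2]$, gives
$$\Psi(z)\le\sqrt{8q^2/m}\le0.008\sqrt{L/H}.$$
As $n\le17\sqrt{H\log K}$, it follows that $e^{n\Psi(z)}\le K^{0.15}$.

Let $\mu_0$ be the product arcsine law on the cube, and let $T_j$, $j\in\mathbb Z_{\ge0}^p$, be the products of Chebyshev polynomials. Let $\|j\|_0$ count the nonzero entries of $j$. By orthogonality, the complex measure
$$\tilde\nu=\sum_{\|j\|_1\le n}2^{\|j\|_0}\,T_j(z)\,T_j\,\mu_0$$
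satisfies $\int f\,d\tilde\nu=f(z)$ for every polynomial $f$ of degree at most $n$. Each $z_i$ lies on the Bernstein ellipse with semi-major axis $\lambda_i$, so $|T_j(z)|\le e^{n\Psi(z)}$. The density of $\tilde\nu$ is thus bounded in modulus by
$$(2H)^pK^{0.15}\le K^{1/4}=:B.$$

Since $\binom{n+p}{p}\le H^p\le K$, Lemma 6.3 applies both at $z$ and on the cube. It gives $\|M_{\tilde\nu}-M_z\|_{\mathcal X}\le(B+1)/K^2\le1/K$. Let $\nu_\alpha$ be the real or imaginary part of $\tilde\nu/\Gamma$, matching the choice of $v_\alpha$. Let $\mu$ be the equal mixture of $\mu_0$ and the point mass at $\vartheta$. Then
$$\|M_{\nu_\alpha}-v_\alpha\|_{\mathcal X}\le1/K,\qquad|\nu_\alpha|\le2B\mu,\qquad|v_\alpha|\le2M_\mu.\tag{7}$$

*The adversary.* Use one phase of $K'=\lfloor K/N\rfloor$ episodes for each label $\vartheta$, and put
$$\epsilon=\frac\rho8\sqrt{\frac{J}{3^pK'}}.$$
Both $NJ$ and $1/\rho$ are at most $H^p\le K^{1/20}$. Hence $4\epsilon B\le1$, $\epsilon\le\rho^2/32$ and $K\ge6/\rho$.

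At the start of a phase, draw a hidden arm $\alpha$ uniformly. In each episode, independently draw $(\omega,y)\in\{\pm1\}\times[-1,1]^p$ from the probability measure $\frac12(\mu+\epsilon\omega\nu_\alpha)(dy)$, and use the parameter $(1,y)$. Let $\varsigma(\tau)\in\{\pm1\}$ be the sign of $v_{\alpha(\tau)}(\tau)$. It depends only on the absorbing state, and not on the hidden arm. On $\mathcal T_\vartheta$, pay $(1+\omega\varsigma(\tau))/2$ in each of the last $H_0$ stages. Pay nothing elsewhere.

Given $\alpha$, the expected value of a policy $x$ is
$$\frac{H_0}2\sum_{\tau\in\mathcal T_\vartheta}x(\tau)\big(M_\mu(\tau)+\epsilon\varsigma(\tau)M_{\nu_\alpha}(\tau)\big).\tag{8}$$
The contribution of $M_\mu$ does not depend on $x$. By (6) and (7), the coefficient of $H_0\epsilon/2$ is at least $\rho-1/K$ for $x=x^\alpha$. For every $x$, it is at most $\gamma_\alpha(x)+1/K$.

*The information bound.* Condition on the earlier phases and on the learner's internal randomness. Let $\mathbb P_\alpha$ be the law of the observations $(\omega,\tau)$ in the phase, and let $\mathbb P_0$ be their law when $\epsilon=0$. Put $\xi=\epsilon M_{\nu_\alpha}/M_\mu$ on the support of $M_\mu$, so that $|\xi|\le1/2$. By (7), an episode played with $x$ contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)$ the amount
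$$-\tfrac12\langle xM_\mu,\log(1-\xi^2)\rangle\le\langle xM_\mu,\xi^2\rangle\le\epsilon^2\big(2\gamma_\alpha(x)+4B/K\big).$$
The last step uses $M_{\nu_\alpha}^2=v_\alpha^2+(M_{\nu_\alpha}-v_\alpha)(M_{\nu_\alpha}+v_\alpha)$.

Let $X_\alpha\in[0,1]$ be the average of $\gamma_\alpha(x_k)$ over the phase. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\le2K'\epsilon^2\,\mathbb E_0X_\alpha+\epsilon.$$
Pinsker's inequality, Jensen's inequality and (5) then give
$$\frac1J\sum_\alpha\mathbb E_\alpha X_\alpha\le\frac{3^p}J+\sqrt{\frac{K'\epsilon^23^p}J+\frac\epsilon2}\le\frac\rho8+\frac\rho{\sqrt{32}}\le\frac\rho3.$$

Consider the policy that selects, for every label, the hidden arm of its phase. By (8), its expected advantage over the learner in each phase is at least
$$\tfrac12H_0K'\epsilon\,(\rho-\rho/3-2/K)\ge H_0K'\epsilon\rho/6.$$
Summing over the $N$ phases gives $c^dH\sqrt{NJK}$.

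**Part (iv).** Form the label from coins of types $1,\dots,p-1$ only, so that now $N=|\mathcal G|^{p-1}$. Use one phase per label. After the label, the learner guesses the outcome of one coin of type $p$, and a correct guess earns $H_0$. This reward function is fixed.

In episode $k$, set $y_p=\omega_k$, an independent fair sign. The learner earns $H_0/2$ per episode in expectation. Let $\beta_k(\vartheta)$ be the probability of label $\vartheta$ in episode $k$. By Khintchine's inequality, the expected regret is at least
$$\frac{H_0}2\sum_\vartheta\mathbb E\Big|\sum_k\omega_k\beta_k(\vartheta)\Big|\ge cH_0\sum_\vartheta\Big(\sum_k\beta_k(\vartheta)^2\Big)^{1/2}\ge c^dH\sqrt{NK}.$$
This completes the proof of Theorem 5.4. ∎

## B PROOF OF LEMMAS IN SECTIONS 4 AND 6

### B.1 Proof of Lemma 4.1

*Existence.* The function $F$ is convex in $x$. By the Cauchy–Binet formula, $\det\Sigma(x,w)$ is a nonnegative combination of products of the numbers $1/w(\tau)$. A sum of log-convex functions is log-convex, so $F$ is concave in $w$.

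The matrix $\Phi$ has full column rank, and it has no zero row because $\mathbf 1\in W$. So there is $\kappa>0$ such that, for all $x\in\mathcal X'$,
$$\det\Sigma(x,w)\ge\kappa\,(\max w)^{-(D-1)}(\min w)^{-1}.$$
Hence $F\to-\infty$, uniformly in $x$, as $w$ leaves compact subsets of $(0,\infty)^{\mathcal T}$. We may therefore restrict $w$ to a compact box, and the minimax theorem gives a saddle point.

*The weights.* Drop the index $k$, and let $\ell(\tau)=\|\Phi_\tau\|_{\Sigma(x,w)^{-1}}$. Then
$$\frac{\partial F}{\partial w(\tau)}=x(\tau)\Big(\log x(\tau)-3\Lambda+4\Lambda\frac{\ell(\tau)^2}{w(\tau)^2}\Big).$$
At the saddle point this derivative is nonpositive, and it vanishes on $U=\{\tau:w_k(\tau)>w_{k-1}(\tau)\}$. Since $-\Lambda\le\log x\le0$, we get $\ell\le w$ everywhere and $\ell^2\ge\frac34w^2$ on $U$. Taking a trace gives $\langle x,\ell^2/w\rangle=D$. Therefore
$$\langle x,w\rangle\ge D\ge1,\qquad\sum_{\tau\in U}x(\tau)w(\tau)\le2D.$$
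As $x\ge A^{-H}/K$, the norm $\|w\|_1$ grows by at most $2DKA^H$ in each episode. This proves (c).

*The estimator.* By Cauchy–Schwarz and $\ell\le w$,
$$|b^\sigma|\le w,\qquad\langle x,(b^\sigma)^2/w\rangle\le\ell(\sigma)^2/w(\sigma)^2\le1.$$
The coefficient of $w$ in (1) is then at most $2$ in absolute value, so $|\hat g^\sigma|\le3w$.

Consider the inner product $(f,f')\mapsto\langle x,ff'/w\rangle$. The vector $\hat g^\sigma$ is the component of $b^\sigma$ orthogonal to $w$, plus $R(\sigma)w/\langle x,w\rangle$. Each of these two parts has squared norm at most $1$. The identity $\langle x,\hat g^\sigma\rangle=R(\sigma)$ is immediate. This proves (a).

For $v=\Phi\psi$, we have $\sum_\sigma x(\sigma)v(\sigma)\Phi_\sigma/w(\sigma)=\Sigma(x,w)\psi$. Hence $\sum_\sigma x(\sigma)v(\sigma)b^\sigma=vR$. It follows that
$$\sum_\sigma x(\sigma)v(\sigma)\big(R(\sigma)-\langle x,b^\sigma\rangle\big)=0,$$
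and (b) follows. ∎

### B.2 Proof of Lemma 6.1

Since $\eta\le1/6$, Lemma 4.1(a) gives $|g_k|\le\frac32|\hat g_k|$, and so
$$\eta|g_k|\le w_k,\qquad\langle x_k,g_k^2/w_k\rangle\le5,\qquad\langle x_k,g_k\rangle\le R_k(\tau_k)+2\eta.$$
Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. The point $x_k$ minimizes $F_k(\cdot,w_k)$, and the determinant term is convex in $x$. So, for all $x\in\mathcal X'$,
$$F_k(x,w_k)\ge F_k(x_k,w_k)+\sum_\tau w_k(\tau)\,\mathrm{kl}\big(x(\tau),x_k(\tau)\big).$$
For $s\le1$ we have $s(a-b)-\mathrm{kl}(a,b)\le b(e^s-1-s)\le bs^2$. Applying this with $s=\eta g_k(\tau)/w_k(\tau)$ yields
$$F_{k+1}(x,w_k)\ge F_k(x_k,w_k)-\eta R_k(\tau_k)-7\eta^2.$$

The vector $w_k$ is feasible in episode $k+1$, so $F_{k+1}(x_{k+1},w_{k+1})\ge F_{k+1}(x_{k+1},w_k)$. Take $x=x_{k+1}$ for $k<K$ and $x=u$ for $k=K$, and telescope:
$$\eta I_1\le F(u,w_K)-F(x_1,w_1)+7\eta^2K.\tag{9}$$

Put $\Delta=4\Lambda\log\det\Sigma(x_1,w_K)$. Since $x_1/K\le u\le\mathbf 1$,
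$$F(u,w_K)\le-3\Lambda\langle u,w_K\rangle-\Delta+4\Lambda D\log K.$$
Since $w_1$ maximizes $F(x_1,\cdot)$ over all positive vectors,
$$F(x_1,w_1)\ge F\Big(x_1,\frac{w_K}{4K}\Big)\ge-\Lambda\langle u,w_K\rangle-\Delta-4\Lambda D\log(4K).$$
Substitute both bounds into (9), and use $4\Lambda D\log(4K^2)=8\eta^2K$. ∎

### B.3 Proof of Lemma 6.2

Let $\mathbb E_k$ denote expectation given everything up to and including the adversary's choice in episode $k$.

*Bias.* Write $M_k=v_k+e_k$, with $v_k\in W$ and $\|e_k\|_{\mathcal X}\le1/K$. By Lemma 4.1(a) and (b),
$$\mathbb E_k\hat g_k\ge M_kR_k-|e_k|-3w_k/K.$$
Put $S_k=\sum_{j\le k}(\mathbb E_j\hat g_j-g_j)$. Since $w_k\le w_K$,
$$I_2\le\langle u,S_K\rangle+1+3\langle u,w_K\rangle.\tag{10}$$

*Noise.* Fix $\tau$, and let $y=\eta\hat g_k(\tau)/w_k(\tau)\in[-1/2,1/2]$. On this interval $e^{-y-y^2}\le1-y$. Hence
$$\mathbb E_k\exp\big(\mathbb E_ky-y-y^2\big)\le e^{\mathbb E_ky}(1-\mathbb E_ky)\le1.$$
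Define $Y_0=0$ and $Y_k=\sum_\tau w_k(\tau)\exp\big(\eta S_k(\tau)/w_k(\tau)\big)$. For real $s$, the map $w\mapsto we^{s/w}$ has derivative $e^{s/w}(1-s/w)\le1$. Therefore
$$\mathbb E_kY_k\le\sum_\tau w_k(\tau)e^{\eta S_{k-1}(\tau)/w_k(\tau)}\le Y_{k-1}+\|w_k\|_1-\|w_{k-1}\|_1.$$

By Lemma 4.1(c) and $D\le K$, we get $\mathbb EY_K\le2K^3A^H$. By Markov's inequality, $Y_K\le e^\Lambda$ with probability at least $1-\delta/2$. On this event, the inequality $s\le\Lambda+e^{s-\Lambda}$ gives
$$\eta\langle u,S_K\rangle\le\Lambda\langle u,w_K\rangle+1$$
for all $u\in[0,1]^{\mathcal T}$ simultaneously. Combine this with (10) and $3\le\Lambda/\eta$. ∎

### B.4 Proof of Lemma 6.3

We use two classical results.

**Fact B.1** (Hörmander, 1990, Theorem 4.4.2). Let $\varphi$ be plurisubharmonic on $\mathbb C^p$. Let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with
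$$\int|v|^2e^{-\varphi}(1+\|z\|_2^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**Fact B.2** (Baran's formula; Klimek, 1991, Example 5.4.7). The function
$$z\mapsto\operatorname{arccosh}\big(|z_1|+\dots+|z_m|+|1-z_1-\dots-z_m|\big)$$
is the extremal function of the real simplex. In particular, it is plurisubharmonic on $\mathbb C^m$.

Affine substitutions and finite maxima preserve plurisubharmonicity, so $\Psi$ is plurisubharmonic on $E$.

*Parameters.* If $p=0$ or $n=H-1$, take $Q(Z)=M_Z$. Otherwise put $t=\sqrt{(\log K)/H}$. Then $t<1/16$ and $nt\ge16\log K$.

We claim that $p\le\log K$. If not, then $j=\lceil\log K\rceil\le\min\{p,2\log K\}$, and
$$\binom{n+p}{p}\ge\binom{n+j}{j}\ge(n/j)^j\ge128^{\log K}>K,$$
which contradicts the hypothesis. So $n/p\ge1/t$, and
$$t^{-p}\le\binom{n+p}{p}\le K.\tag{11}$$

*A linear approximation operator.* Write the points of $E$ as $P_0+z$, where $P_0$ is a true transition kernel. By John's theorem, there are coordinates $z\in\mathbb C^p$ in which
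$$\|z\|_*\le\|z\|_2\le\sqrt p\,\|z\|_*.$$
Let $\mathcal B=\{z:\|z\|_*\le1\}$. Since $\cosh4t\le2$, the region $\{\Psi\le4t\}$ lies in $P_0+3\mathcal B$. On this region, $1+\|z\|_2^2\le10p$.

Let $\chi$ be the piecewise linear function of $\|Z\|_*$ that equals $1$ where $\Psi\le3t$ and $0$ where $\Psi\ge4t$. Since $\cosh4t-\cosh3t\ge t^2$, we have $|\bar\partial\chi|\le t^{-2}$ almost everywhere.

Let $\mathcal H$ be the $L^2$ space with weight $e^{-2n\Psi}(1+\|z\|_2^2)^{-2}$. Because $e^\Psi\le2(1+\|z\|_2)$, this weight is at least a positive multiple of $(1+\|z\|_2)^{-2n-4}$. The homogeneous parts of an entire function are orthogonal under any radial weight. So a nonzero part of degree $j$ of an entire function in $\mathcal H$ must satisfy $2j+2p<2n+4$, which forces $j\le n$. The entire functions in $\mathcal H$ are therefore polynomials of degree at most $n$.

For a polynomial $f$, let $\Pi f$ be the orthogonal projection of $\chi f$ onto this finite-dimensional subspace. The map $\Pi$ is linear. Define $Q$ by applying $\Pi$ to each coordinate of $Z\mapsto M_Z$.

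*The error in $\mathcal H$.* Fix $x\in\mathcal X$ and complex numbers $\zeta_\tau$ of modulus one. Put $f(Z)=\sum_\tau x(\tau)\zeta_\tau M_Z(\tau)$. By (3), we have $|f|\le e^{8Ht^2}=K^8$ where $\Psi\le4t$.

Apply Fact B.1 with $\varphi=2n\Psi$ and $g=\bar\partial(\chi f)=f\bar\partial\chi$. This form is supported where $3t\le\Psi\le4t$. If $v$ is the resulting solution, then $\chi f-v$ is entire and belongs to $\mathcal H$. The projection is the closest such function to $\chi f$, so
$$\|\chi f-\Pi f\|_{\mathcal H}^2\le\|v\|_{\mathcal H}^2\le K^{16}\,t^{-4}e^{-6nt}\,\mathrm{vol}(3\mathcal B).$$

*The pointwise error.* Let $\Psi(Z)\le t$. Since $\cosh t+t^2\le\cosh2t$, the set $Z+t^2\mathcal B$ lies in $\{\Psi\le2t\}$, where $\chi=1$. The set $\mathcal B$ is invariant under multiplication by complex numbers of modulus one. Hence the value of the polynomial $f-\Pi f$ at $Z$ equals its average over $Z+t^2\mathcal B$. By Cauchy–Schwarz,
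$$|f(Z)-\Pi f(Z)|^2\le\frac{(10p)^2e^{4nt}}{\mathrm{vol}(t^2\mathcal B)}\,\|\chi f-\Pi f\|_{\mathcal H}^2.$$
The real dimension is $2p$, so
$$|f(Z)-\Pi f(Z)|\le10p\,t^{-2}(3/t^2)^p\,K^8e^{-nt}\le t^{-6p}K^{-8}\le K^{-2}.$$
Here we used $10p\,3^p\le30^p\le t^{-2p}$ and (11). Maximizing over $x$ and $(\zeta_\tau)$ gives $\|M_Z-Q(Z)\|_{\mathcal X}\le K^{-2}$. ∎
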